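# SECTIONS OF THE DUALIZING KERNEL: A SHARP DIMENSION BOUND AND SHARP REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the growth conditions of Rockafellar and Wolenski, the dualizing kernel of an autonomous, fully convex variational problem is convex in the state, concave in the dual state, and continuously differentiable in time. We determine how much more can be said under the same conditions.

At a fixed time, affine sections of kernels with $n$ states reproduce on bounded sets every finite convex-concave function on $\mathbb R^p\times\mathbb R^q$ ($p,q\ge1$) if $n\ge p+q$. They are nowhere dense among these functions if $n<p+q$. Functions on $\mathbb R^m\times\mathbb R^m$ thus require $2m$ states in general, even for approximation.

Locally and up to quadratic terms, time is both a convex and a concave variable of the kernel. The time derivative is therefore locally Lipschitz in time and locally $\frac12$-Hölder in the other variables. The exponent cannot be raised, even with one state. When the number of states is unrestricted, this double role of time describes the local sections at positive times exactly, up to a time-independent quadratic term.

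**Keywords.** Dualizing kernels, convex Hamilton-Jacobi theory, saddle functions, state dimension, lower bounds, semiconvexity.

**AMS subject classification.** Primary: 49N15. Secondary: 49L25, 49N60, 26B25.

## 1. Introduction

All the value functions generated by a fully convex Lagrangian can be recovered from a single function. For $L$ jointly convex on $\mathbb R^n\times\mathbb R^n$, Rockafellar and Wolenski [1] introduced the *dualizing kernel*

$$K(\tau,\xi,\eta)=\inf\Big\{\langle x(0),\eta\rangle+\int_0^\tau L(x,\dot x)\,dt\ \Big|\ x(\tau)=\xi\Big\},\tag{1.1}$$

where $x$ ranges over arcs, that is, absolutely continuous functions. Building on [2], they proved under growth conditions that a proper, lsc, convex initial cost $g$ has the value function $\sup_\eta\{K(\tau,\xi,\eta)-g^*(\eta)\}$. They also proved that $K$ is locally Lipschitz, convex in $\xi$, concave in $\eta$ and $C^1$ in $\tau$. The usefulness of their formula depends on the good behavior of $K$, so we ask whether this list of properties is complete.

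We approach the question through sections, in which $\xi$ is an affine function of $a\in\mathbb R^p$ and $\eta$ is an affine function of $b\in\mathbb R^q$. With $p+q$ states, every convex-concave function is easily obtained as a section on bounded sets. A count of variables suggests that about $\max\{p,q\}$ states should be enough, since the Hamiltonian is itself a concave-convex function of $n+n$ variables. Our main result is that, for $p,q\ge1$, not one of the $p+q$ states can be saved, even for approximation. With fewer states all sections obey an additional inequality, which the value function of a small linear program violates.

For $n=1$ an additional inequality is familiar: exchanging the tails of crossing arcs shows that $K(\tau,\cdot,\cdot)$ is supermodular. We know of no earlier obstruction to approximation in the range $\max\{p,q\}<n<p+q$. Our proof starts from the monotonicity behind Rockafellar's duality theory [3]; see Yakovenko [4] for a recent account of its Hamiltonian form. We apply it to a whole matrix of primal-dual pairs. Reading a dimension bound from the zeros of a matrix of slacks is in the spirit of Yannakakis [5]. Here the bound comes from a continuous path of matrices that must pass through full rank.

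We then let time vary. Dependence on the horizon in fully convex problems was studied further by Rockafellar [6], and Goebel [7] obtained smoothness of value functions under additional hypotheses on the data. Semiconvexity is known for Hopf-type formulas with smooth state-independent Hamiltonians [8], and short-time $C^{1,1}$ regularity is known for Tonelli action functions [9]. Assuming no more than [1] does, we show that $K$ is locally semiconvex in $(\tau,\xi)$ and semiconcave in $(\tau,\eta)$, and we prove a converse.

The facts we need are collected in §2, and the lower bound is proved in §3. Regularity in time is the subject of §4, and its converse that of §5.

## 2. Kernels and Their Sections

We describe problems by their Hamiltonians, with $L(x,v)=\sup_y\{\langle v,y\rangle-H(x,y)\}$. By [1; Proposition 2.2], the hypotheses placed on $L$ in [1] are equivalent to the following, which we assume throughout.

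**Basic Assumptions (A).** *The function $H:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is concave in $x$ and convex in $y$. For some constant $c$ and finite convex functions $\varphi_1,\varphi_2$,*

$$-\varphi_1(x)-c(1+|x|)|y|\ \le\ H(x,y)\ \le\ \varphi_2(y)+c(1+|y|)|x|.$$

The dual Lagrangian is $\tilde L(y,w)=L^*(w,y)$. A *trajectory* is a pair of arcs with $\dot x\in\partial_yH(x,y)$ and $-\dot y\in\tilde\partial_xH(x,y)$ almost everywhere, where $\tilde\partial$ denotes the set of supergradients of a concave function.

**Proposition 2.1** [1], [3] (known properties).

(a) *$K$ is finite and locally Lipschitz on $[0,\infty)\times\mathbb R^n\times\mathbb R^n$, convex in $\xi$ and concave in $\eta$. The derivative $\partial K/\partial\tau$ exists and is continuous.*

(b) *One has*

$$K(\tau,\xi,\eta)=\sup\Big\{\langle\xi,y(\tau)\rangle-\int_0^\tau\tilde L(y,\dot y)\,dt\ \Big|\ y(0)=\eta\Big\}.\tag{2.1}$$

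(c) *Along a trajectory $H$ has a constant value $h$, and almost everywhere*

$$L(x,\dot x)=\langle y,\dot x\rangle-h,\qquad \tilde L(y,\dot y)=\langle x,\dot y\rangle+h.\tag{2.2}$$

(d) *For $\tau>0$ there is a trajectory with $x(\tau)=\xi$ and $y(0)=\eta$. Every such trajectory has $y(\tau)\in\partial_\xi K$, $x(0)\in\tilde\partial_\eta K$ and $h=-\partial K/\partial\tau$ at $(\tau,\xi,\eta)$.*

**Proof.** For (a) and (d), see Theorems 2.5, 3.1, 3.5 and 4.1 of [1]. Part (b) is Proposition 3.2 of [1] with time reversed. The constancy of $H$ is proved in [3], as is the equivalence of the trajectory conditions with $(\dot y,y)\in\partial L(x,\dot x)$. These give (2.2). □

For arcs $x$ and $y$ on $[0,\tau]$ with finite primal and dual costs, put

$$w(t;x,y)=\langle x(t),y(t)\rangle+\int_t^\tau L(x,\dot x)\,ds-\int_0^t\tilde L(y,\dot y)\,ds.\tag{2.3}$$

This is continuous in $t$, and it is nonincreasing by Fenchel's inequality. Along a trajectory it is constant by (2.2). Both arcs of a trajectory are therefore optimal:

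$$K(\tau,x(\tau),y(0))=w(\tau;x,y)=w(0;x,y)=\langle x(0),y(0)\rangle+\int_0^\tau\big(\langle y,\dot x\rangle-H(x,y)\big)dt.\tag{2.4}$$

Fix $p,q\ge1$ and let $d=p+q$. Let $\mathcal C$ be the space of finite functions $u(a,b)$ on $\mathbb R^p\times\mathbb R^q$ that are convex in $a$ and concave in $b$. It is completely metrizable under locally uniform convergence. An *$n$-section* is a function

$$u(a,b)=K(\tau,\xi(a),\eta(b))+\ell(a,b),\tag{2.5}$$

where $K$ is any kernel with $n$ states, $\tau>0$, and $\xi(\cdot)$, $\eta(\cdot)$ and $\ell$ are affine.

The $n$-sections belong to $\mathcal C$. Their class is preserved by translations and dilations of $(a,b)$ and by the addition of affine functions. It is also preserved by multiplication by $\kappa>0$, which replaces $L$, $\eta$ and $\ell$ by $\kappa L$, $\kappa\eta$ and $\kappa\ell$.

**Proposition 2.2** (enough states). *If $n\ge p+q$, each $u\in\mathcal C$ agrees on any prescribed bounded set with an $n$-section.*

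**Proof.** We may take $n=p+q$, since states that do not appear in $H$ can be added freely. Let $M$ be a Lipschitz constant for $u$ on $\{|a|,|b|\le R\}$. Replace $u$ by

$$\min_{|a'|\le R}\ \max_{|b'|\le R}\ \big\{u(a',b')+M|a-a'|-M|b-b'|\big\}.$$

This function agrees with $u$ for $|a|,|b|\le R$ and is globally Lipschitz. It is convex in $a$, and it is concave in $b$ because the min and max can be interchanged.

Split $x$ and $y$ according to $\mathbb R^p\times\mathbb R^q$ and set $H(x,y)=-u(x_1,y_2)$. Then (A) holds. A trajectory with $x(1)=(a,0)$ and $y(0)=(0,b)$ has $x_1\equiv a$ and $y_2\equiv b$. Hence (2.4) gives $K(1,(a,0),(0,b))=u(a,b)$. □

## 3. A Lower Bound on the Number of States

Let $D$ be the product of the closed unit balls of $\mathbb R^p$ and $\mathbb R^q$.

**Theorem 3.1** (too few states).

(a) *For each integer $r\ge1$ there is $u_*\in\mathcal C$, 1-Lipschitz in each of $a$ and $b$, such that every $n$-section $u$ with $n\le d-2r+1$ satisfies*

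$$\max_D|u-u_*|\ \ge\ \frac{16^{-d/r^2}}{32\,d^4}.\tag{3.1}$$

(b) *If $n<p+q$, the $n$-sections are nowhere dense in $\mathcal C$. Moreover, outside a set of first category, no $u\in\mathcal C$ coincides on a nonempty open set with the sum of an $n$-section and a $C^{1,1}$ function.*

The case $r=1$ matches Proposition 2.2 exactly. The case $r=\lceil\sqrt d\,\rceil$ shows that a deficit of about $2\sqrt d$ states already forces an error of at least $1/(512d^4)$. No bound is imposed on the horizon, on the size of $H$, or on the affine maps in (2.5).

The proof follows two preparatory results. We fix $r$ and write $\sigma=\frac12d^{-3/2}4^{-d/r^2}$.

**Lemma 3.2** (a basis in general position). *There is an orthonormal basis $e_i=(a_i,b_i)$, $i=1,\dots,d$, of $\mathbb R^p\times\mathbb R^q$ with the following property. For each set $S$ of $p$ indices there is a subspace $Z$ of codimension at most $2r-2$ on which*

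$$\sum_{i\in S}\langle a_i,a\rangle^2+\sum_{i\notin S}\langle b_i,b\rangle^2\ \ge\ \sigma^2\big(|a|^2+|b|^2\big).\tag{3.2}$$

**Proof.** Let $G$ be a $d\times p$ matrix of independent standard normal variables, and let $G_S$ consist of its rows in $S$. Put $\varepsilon=d^{-1/2}4^{-d/r^2}$.

Suppose that $G_S$ has at least $r$ singular values $\le\varepsilon$. Then $|G_Sv|\le\varepsilon|v|$ on an $r$-dimensional subspace. In a $p\times r$ basis matrix of this subspace, choose a set $J$ of $r$ rows whose minor has largest modulus, and change basis to make that block the identity. By Cramer's rule all entries then have modulus at most 1. So each column of $G_S$ indexed by $J$ lies within $\varepsilon\sqrt p$ of the span of the $p-r$ columns outside $J$.

For fixed $S$ and $J$, condition on those $p-r$ columns and project onto their orthogonal complement. The event then requires $r^2$ independent standard normal variables to have modulus at most $\varepsilon\sqrt p$. Its probability is thus at most $(\varepsilon\sqrt p)^{r^2}\le4^{-d}$. There are at most $2^{d+p}\le4^d/2$ pairs $(S,J)$. Also, Markov's inequality for the squared Frobenius norm gives $\Pr(\|G\|>2d)\le1/4$. Hence some $G$ has rank $p$ and norm at most $2d$, and has at most $r-1$ singular values $\le\varepsilon$ in each $G_S$.

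Write $G=AT$, where $A$ has orthonormal columns and $T$ is invertible with $\|T\|\le2d$. Each $A_S$ then has at most $r-1$ singular values below $\varepsilon/2d=\sigma$. Complete $A$ to an orthogonal matrix $[A\ B]$ and let the $e_i$ be its rows. The matrices

$$A_SA_S^{\top}=I-B_SB_S^{\top},\qquad B_{S^c}^{\top}B_{S^c}=I-B_S^{\top}B_S$$

have the same eigenvalues other than 1, with multiplicities. So $B_{S^c}$ also has at most $r-1$ singular values below $\sigma$. Take for $Z$ the product of the spans of the remaining right singular vectors of $A_S$ and of $B_{S^c}$. □

Put $e_0=(a_0,b_0)=(0,0)$, and for $u\in\mathcal C$ define

$$\Delta(u)=\max_{0\le j\le d,\ |b|\le1}\big\{u(a_j,b)-\langle b_j,b\rangle\big\}\ -\min_{0\le i\le d,\ |a|\le1}\big\{u(a,b_i)+\langle a_i,a\rangle\big\}.$$

Comparing both terms with $u(0,0)$ shows that $\Delta(u)\ge0$. We will see that the value 0 is attained in $\mathcal C$. Sections with too few states stay away from it.

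**Theorem 3.3** (an inequality for kernels). *Every $n$-section $u$ with $n\le d-2r+1$ satisfies $\Delta(u)\ge\sigma^2/(4d)$.*

**Proof.** Write $u$ as in (2.5) and let $\varepsilon>\Delta(u)/2$. We must show that $\varepsilon\ge\sigma^2/(8d)$, so we may assume $\varepsilon<1/6$. After a constant is added to $u$, the maximum in the definition of $\Delta(u)$ is below $\varepsilon$ and the minimum is above $-\varepsilon$.

*Step 1: choice of arcs.* Fix $j$. The arcs of finite cost ending at $\xi(a_j)$ form a convex set. The expression minimized in (1.1), with $\eta=\eta(b)$, is convex in the arc and affine in $b$. By Fan's minimax theorem [10], which needs compactness in only one variable, the infimum over arcs can be interchanged with the maximum over $|b|\le1$. We obtain an arc $x_j$ with $x_j(\tau)=\xi(a_j)$ and

$$f_j(b):=\langle x_j(0),\eta(b)\rangle+\int_0^\tau L(x_j,\dot x_j)\,dt+\ell(a_j,b)\ \le\ \langle b_j,b\rangle+\varepsilon\quad\text{for }|b|\le1.\tag{3.3}$$

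In the same way, (2.1) gives an arc $y_i$ of finite dual cost with $y_i(0)=\eta(b_i)$ and

$$g_i(a):=\langle\xi(a),y_i(\tau)\rangle-\int_0^\tau\tilde L(y_i,\dot y_i)\,dt+\ell(a,b_i)\ \ge\ -\langle a_i,a\rangle-\varepsilon\quad\text{for }|a|\le1.\tag{3.4}$$

The functions $f_j$ and $g_i$ are affine.

*Step 2: only diagonal entries can move appreciably.* For $0\le i,j\le d$ let

$$W_{ij}(t)=w(t;x_j,y_i)+\ell(a_j,b_i).$$

This is nonincreasing, with $W_{ij}(0)=f_j(b_i)$ and $W_{ij}(\tau)=g_i(a_j)$. Therefore

$$-\langle e_i,e_j\rangle-\varepsilon\ \le\ W_{ij}(t)-\langle b_i,b_j\rangle\ \le\ \varepsilon.$$

Here $\langle e_i,e_j\rangle=0$ unless $i=j\ge1$. For $i\ge1$ let $\lambda_i(t)$ be the point of $[0,1]$ nearest to $|b_i|^2-W_{ii}(t)$, and let $\lambda_0\equiv0$. These functions are continuous, and

$$\big|W_{ij}(t)-\langle b_i,b_j\rangle+\lambda_i(t)\delta_{ij}\big|\le\varepsilon\qquad(0\le i,j\le d).\tag{3.5}$$

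*Step 3: an intermediate time.* Let $i\ge1$. We have $f_i(0)=W_{0i}(0)\ge-\varepsilon$ and $g_i(0)=W_{i0}(\tau)\le\varepsilon$. By (3.3) and (3.4),

$$\begin{aligned}W_{ii}(0)&=2f_i(0)-f_i(-b_i)\ \ge\ |b_i|^2-3\varepsilon,\\ W_{ii}(\tau)&=2g_i(0)-g_i(-a_i)\ \le\ -|a_i|^2+3\varepsilon.\end{aligned}$$

Thus $\lambda_i(0)\le3\varepsilon<\frac12$ and $\lambda_i(\tau)\ge1-3\varepsilon>\frac12$. At some time $t$, the $p$th largest of $\lambda_1(t),\dots,\lambda_d(t)$ therefore equals $\frac12$. Fix this $t$. There is a set $S$ of $p$ indices with $\lambda_i\ge\frac12$ for $i\in S$ and $\lambda_i\le\frac12$ for $i\notin S$.

*Step 4: the rank.* Define a $d\times d$ matrix $M$ by double differences. The integrals in (2.3) and the terms in $\ell$ cancel, leaving

$$M_{ij}:=W_{ij}-W_{i0}-W_{0j}+W_{00}=\langle x_j(t)-x_0(t),\ y_i(t)-y_0(t)\rangle.$$

Hence $\operatorname{rank}M\le n$. On the other hand, (3.5) gives $M=BB^{\top}-\Lambda+R$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $|R_{ij}|\le4\varepsilon$. In particular $\|R\|\le4d\varepsilon$.

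The subspace $Z$ associated with $S$ has dimension at least $d-2r+2>n$. It therefore contains a unit vector $(a,b)$ with $M(Bb+Aa)=0$. The vectors $v^\pm=Bb\pm Aa$ have length 1, and $BB^{\top}v^+=Bb$. Using (3.2), we get

$$\big\langle v^-,(BB^{\top}-\Lambda)v^+\big\rangle=\sum_{i=1}^d\Big(\lambda_i\langle a_i,a\rangle^2+(1-\lambda_i)\langle b_i,b\rangle^2\Big)\ \ge\ \frac{\sigma^2}2.$$

The left side equals $-\langle v^-,Rv^+\rangle$, which is at most $4d\varepsilon$. So $\varepsilon\ge\sigma^2/(8d)$. □

**Proof of Theorem 3.1.** Let $\Sigma$ be the simplex with vertices $e_0,\dots,e_d$, and define

$$u_*(a,b)=\min_{(a',b')\in\Sigma}\Big\{\langle b',b\rangle+\max_{0\le i\le d}\langle a_i,a'-a\rangle\Big\}.\tag{3.6}$$

This is concave in $b$, convex in $a$ by partial minimization, and 1-Lipschitz in each. Choosing $(a',b')=e_j$ gives $u_*(a_j,b)\le\langle b_j,b\rangle$. Keeping only the $i$th term of the maximum gives

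$$u_*(a,b_i)\ \ge\ \min_{z\in\Sigma}\langle e_i,z\rangle-\langle a_i,a\rangle=-\langle a_i,a\rangle.$$

Hence $u_*(0,0)=0$ and $\Delta(u_*)=0$. It follows that $\Delta(u)\le2\max_D|u-u_*|$, and Theorem 3.3 yields (a).

For (b), take $u_*$ with $r=1$. Let $k$ be a positive integer, and let $O$ be an open ball with rational radius and rational center $z_0$. Let $F(k,O)$ consist of the members of $\mathcal C$ that equal $s+f$ on $O$, where $s$ is an $n$-section and $\nabla f$ is $k$-Lipschitz. It suffices to show that each $F(k,O)$ is nowhere dense.

Smooth functions are dense in $\mathcal C$ by mollification. For a smooth $u\in\mathcal C$ put

$$u_\varepsilon(z)=u(z)+\varepsilon^{3/2}u_*\big((z-z_0)/\varepsilon\big).$$

Then $u_\varepsilon\in\mathcal C$, and $u_\varepsilon\to u$ as $\varepsilon\searrow0$ because $u_*$ is Lipschitz. We claim that $u_\varepsilon$ lies outside the closure of $F(k,O)$ for all small $\varepsilon$.

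If it lies in the closure, there are $s$ and $f$ as above with $|u_\varepsilon-s-f|\le\varepsilon^2$ on $z_0+\varepsilon D\subset O$. Let $\ell$ be the first-order Taylor polynomial of $u-f$ at $z_0$. The function

$$z\mapsto\varepsilon^{-3/2}(s-\ell)(z_0+\varepsilon z)$$

is an $n$-section. It lies within $C\varepsilon^{1/2}$ of $u_*$ on $D$, where $C$ depends only on $u$, $k$ and $O$. For small $\varepsilon$ this contradicts (a). □

Conservation of energy played no part in this section. The same proofs apply to convex Lagrangians $L(t,x,v)$, provided that the primal and dual costs never equal $-\infty$ and that (1.1) and (2.1) always give the same finite value. Within that class, time dependence saves no states.

## 4. Time as a Convex and a Concave Variable

Call a locally Lipschitz function $u(\tau,a,b)$ *saddle-regular* if near each point there is a constant $C$ such that

$$\begin{aligned}&u+C(\tau^2+|a|^2)\ \text{ is convex in }(\tau,a)\text{ for each }b,\\&u-C(\tau^2+|b|^2)\ \text{ is concave in }(\tau,b)\text{ for each }a.\end{aligned}\tag{4.1}$$

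**Theorem 4.1** (saddle regularity). *The kernel $K$ is saddle-regular, with $(a,b)=(\xi,\eta)$. A single constant $C$ serves on each set $\{0\le\tau\le T,\ |\xi|\le R,\ |\eta|\le R\}$.*

**Proof.** Take $(\tau,\xi,\eta)$ in such a set with $\tau>0$, and a trajectory as in Proposition 2.1(d). Since $K$ is locally Lipschitz, both endpoints of the trajectory lie in a ball whose radius $R'$ does not depend on the point chosen. Let $M\ge1$ be a Lipschitz constant of $H$ on the ball of radius $R'+2$.

The Hamiltonian inclusion is upper semicontinuous with nonempty compact convex values, so it has local solutions forward and backward from every point [11; Chapter 2]. We can thus prolong the trajectory by time $1/(2M)$ at both ends. Moreover $|\dot x|,|\dot y|\le M$ at almost all times within $1/(2M)$ of $0$ or of $\tau$.

Let $|\theta|\le1/(2M)$ and $\tau+\theta>0$. Use $y$ on $[0,\tau+\theta]$ as a competitor in (2.1). By (2.2) and (2.4),

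$$\begin{aligned}K(\tau+\theta,\xi+\omega,\eta)-K(\tau,\xi,\eta)&\ge-h\theta+\langle y(\tau),\omega\rangle+\int_\tau^{\tau+\theta}\langle\xi+\omega-x(t),\dot y(t)\rangle\,dt\\&\ge-h\theta+\langle y(\tau),\omega\rangle-M^2(\theta^2+|\omega|^2).\end{aligned}$$

Next use $x$ on $[-\theta,\tau]$, shifted in time, as a competitor in (1.1). This gives

$$\begin{aligned}K(\tau+\theta,\xi,\eta+\zeta)-K(\tau,\xi,\eta)&\le-h\theta+\langle x(0),\zeta\rangle+\int_{-\theta}^0\langle y(t)-\eta-\zeta,\dot x(t)\rangle\,dt\\&\le-h\theta+\langle x(0),\zeta\rangle+M^2(\theta^2+|\zeta|^2).\end{aligned}$$

A continuous function on a convex set is convex if it has a local affine support from below at every point. Hence (4.1) holds with $C=M^2$ for $\tau>0$, and by continuity up to $\tau=0$. □

**Corollary 4.2** (regularity of the time derivative). *On bounded subsets of $[0,\infty)\times\mathbb R^n\times\mathbb R^n$, the function $\partial K/\partial\tau$ is Lipschitz in $\tau$, and its restrictions to line segments in $(\xi,\eta)$ are uniformly bounded in $W^{1,2}$. In particular it is locally $\frac12$-Hölder.*

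**Proof.** Let $u$ be a mollification of $K$ at positive times. It satisfies (4.1), and its gradient is bounded, with the constants of $K$ on a slightly larger set. First, $|u_{\tau\tau}|\le2C$. The Cauchy-Schwarz inequality for the two semidefinite Hessians in (4.1) then gives

$$\langle u_{\tau\xi},\omega\rangle^2\le4C\big(\langle u_{\xi\xi}\omega,\omega\rangle+2C|\omega|^2\big),\qquad\langle u_{\tau\eta},\zeta\rangle^2\le4C\big(-\langle u_{\eta\eta}\zeta,\zeta\rangle+2C|\zeta|^2\big).$$

Along a line $(\xi+s\omega,\eta+s\zeta)$ with $|\omega|^2+|\zeta|^2=1$, it follows that

$$\Big(\frac{d}{ds}u_\tau\Big)^2\le8C\Big(\frac d{ds}\big[\langle u_\xi,\omega\rangle-\langle u_\eta,\zeta\rangle\big]+2C\Big),$$

because the mixed derivatives on the right cancel. The integral of the right side over a segment is bounded in terms of $C$, the length of the segment and the gradient bound.

These bounds pass to the limit, since $u_\tau\to\partial K/\partial\tau$ locally uniformly. They extend to $\tau=0$ by continuity. The Hölder estimate follows from the Cauchy-Schwarz inequality on segments. □

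**Example 4.3** (the exponent $\frac12$ is optimal for one state). *Let $n=1$, $0<\alpha<1$ and*

$$L(x,v)=\max\big\{|x|,\ |v|^{1/\alpha}\big\}.$$

*Then (A) holds, and $\partial K/\partial\tau$ is not locally Hölder with any exponent above $1/(1+\alpha)$.*

**Detail.** The Lagrangian is finite, convex and at least $|v|^{1/\alpha}$, so it meets the hypotheses of [1]. Put $\rho=1-\alpha$. For $x>0$,

$$\partial L(x,-x^\alpha)=\big\{(1-\lambda,\ -\lambda x^\rho/\alpha)\ \big|\ 0\le\lambda\le1\big\}.$$

Let $x>0$ solve $\dot x=-x^\alpha$, so that $x(t)^\rho=x(0)^\rho-\rho t$. For a constant $h$ set $y=-(x+h)/x^\alpha$ and $\lambda=\alpha(1+h/x)$. Then $y=-\lambda x^\rho/\alpha$ and $\dot y=1-\lambda$. So $(x,y)$ is a trajectory on $[0,\tau]$ whenever $-x(\tau)\le h\le0$, and $H=y\dot x-L=h$ along it. The condition $y(0)=-1$ means that $h=-x(0)^\alpha\big(x(0)^\rho-1\big)$.

Take $\tau=(1-\varepsilon^\rho)/\rho$ with $\varepsilon$ small. The choice $x(0)=1$ gives $x(\tau)=\varepsilon$ and $h=0$. The choice $x(0)^\rho=1+\varepsilon/2$ gives

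$$x(\tau)=\varepsilon(1+\varepsilon^\alpha/2)^{1/\rho},\qquad-\varepsilon\le h\le-\varepsilon/2.$$

By Proposition 2.1(d), $(\partial K/\partial\tau)(\tau,\cdot,-1)$ changes by at least $\varepsilon/2$ over a distance $O(\varepsilon^{1+\alpha})$. The points concerned tend to $(1/\rho,0,-1)$ as $\varepsilon\searrow0$. □

## 5. Realization of Time-Dependent Sections

By Theorem 4.1, the function $(\tau,a,b)\mapsto K(\tau,\xi(a),\eta(b))$ is saddle-regular for all affine maps $\xi(\cdot)$ and $\eta(\cdot)$. It remains so when a quadratic is added. We now prove the converse, allowing $p$ or $q$ to be zero.

**Theorem 5.1** (converse to saddle regularity). *Let $u$ be saddle-regular on an open set $O\subset(0,\infty)\times\mathbb R^p\times\mathbb R^q$, and let $\Omega\subset O$ be compact. There are a constant $c$ and a kernel $K$ with $p+q+2$ states such that, near $\Omega$,*

$$K\big(\tau,(a,0,0,0),(0,b,0,0)\big)=u(\tau,a,b)+c\big(|a|^2-|b|^2\big).\tag{5.1}$$

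*Here the state space is $\mathbb R^p\times\mathbb R^q\times\mathbb R\times\mathbb R$. In particular, $\partial K/\partial\tau=\partial u/\partial\tau$ at these points.*

**Proof.** We first extend the data. Let $\chi\ge0$ be smooth, compactly supported in $O$, and equal to 1 near $\Omega$. Put $\varphi(s,a,b)=\chi u/s$, extended by zero. Since $u$ is locally Lipschitz and $\chi/s\ge0$, the product rule gives a constant $c_1$ such that, as distributions,

$$\nabla^2_{(s,a)}\varphi\ge-c_1I,\qquad\nabla^2_{(s,b)}\varphi\le c_1I.$$

Suppose that $\tau_0\le s\le\tau_1$ and $|a|,|b|\le R$ on the support of $\chi$, with $\tau_0>0$. Choose a smooth function $m:\mathbb R\to[m_0,1]$, with $m_0>0$, that is constant outside a compact set and equals $\tau_0/(2s)$ on $[\tau_0,\tau_1]$. Choose a smooth, concave, eventually constant function $\gamma$ on $[0,\infty)$ with $\gamma(t)=t$ on $[0,R^2]$. For $z$ in $\mathbb R^p$ or $\mathbb R^q$ set

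$$\psi(s,z)=|z|^2-(1-m(s))\,\gamma(|z|^2).$$

Then $\psi_{zz}\ge2m_0I$, while $\psi_{sz}$, $\psi_{ss}$ and $\psi-|z|^2$ are bounded. With $c_2=(c_1+1)/(2m_0)$, define

$$\Phi(s,a,b)=\varphi(s,a,b)+c_2\big[\psi(s,a)-\psi(s,b)\big].$$

For some $C'$, the Hessian form of $\Phi$ in $(s,a)$, evaluated at $(\theta,\omega)$, is at least $|\omega|^2-C'|\theta||\omega|-C'\theta^2$. The same holds for $-\Phi$ in $(s,b)$. Hence, for large $C$, the function $\Phi+Cs^2$ is globally convex in $(s,a)$ and $\Phi-Cs^2$ is globally concave in $(s,b)$.

Now let

$$H(x,y)=y_3-x_4-\Phi(y_4-x_3,\ x_1,\ y_2)+C(y_4^2-x_3^2).$$

With $s=y_4-x_3$, the difference $s^2-x_3^2$ is affine in $x$, and $s^2-y_4^2$ is affine in $y$. So $H$ is concave in $x$ and convex in $y$. The growth bounds in (A) hold because $\Phi-c_2(|a|^2-|b|^2)$ is bounded.

A trajectory with $x(\tau)=(a,0,0,0)$ and $y(0)=(0,b,0,0)$ has

$$x_1\equiv a,\qquad y_2\equiv b,\qquad x_3(t)=t-\tau,\qquad y_4(t)=t.$$

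Thus $y_4-x_3$ equals the horizon $\tau$ at every instant. Formula (2.4) gives

$$K=\langle x_2(0),b\rangle+\int_0^\tau\Big(\langle b,\dot x_2\rangle+\frac d{dt}(tx_4)+\Phi(\tau,a,b)-C\big[t^2-(t-\tau)^2\big]\Big)dt=\tau\,\Phi(\tau,a,b).$$

Near $\Omega$ this is (5.1), with $c=c_2\tau_0/2$. □

It follows that both function spaces in Corollary 4.2 are exact.

**Corollary 5.2** (traces of the time derivative).

(a) *Every Lipschitz function on $[1,2]$ equals $(\partial K/\partial\tau)(\cdot,0,0)$ for some kernel with two states.*

(b) *Every $k\in W^{1,2}(-1,1)$ equals $a\mapsto(\partial K/\partial\tau)(1,(a,0,0),0)$ for some kernel with three states.*

**Proof.** For (a), apply Theorem 5.1 with $p=q=0$ to a primitive of a Lipschitz extension.

For (b) we adapt the convex envelope construction of Azagra, Le Gruyer and Mudarra [12]. Extend $k$ to an element of $W^{1,2}(\mathbb R)$. Let $\mu$ be the square of the uncentered Hardy-Littlewood maximal function of $k'$. By the maximal theorem, $\mu\in L^1(\mathbb R)$. Choose $g$ with $g''=\mu$. Between distinct points $z$ and $a$ we have $\mu\ge|k(a)-k(z)|^2/|a-z|^2$, so Taylor's formula gives

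$$g(a)-g(z)-g'(z)(a-z)\ \ge\ \tfrac12|k(a)-k(z)|^2.$$

Consequently $F(s,a)=g(a)+k(a)s+\frac12s^2$ lies above each affine function $g(z)+g'(z)(a-z)+k(z)s$. Its convex envelope $U$ therefore satisfies

$$g(a)+k(a)s\ \le\ U(s,a)\ \le\ g(a)+k(a)s+\tfrac12s^2.$$

In particular $U$ is finite and $(\partial U/\partial s)(0,a)=k(a)$.

For each $\theta$, the convex function $\frac12[U(s+\theta,a)+U(s-\theta,a)]-\frac12\theta^2$ lies below $F$, and hence below $U$. This says that $U-\frac12s^2$ is concave in $s$. So $u(\tau,a)=U(\tau-1,a)$ is saddle-regular, and Theorem 5.1 applies with $p=1$ and $q=0$. □

Every member of $\mathcal C$ is saddle-regular when regarded as independent of time. For $p,q\ge1$, Theorem 3.1(b) therefore shows that the $p+q+2$ states of Theorem 5.1 cannot be reduced below $p+q$, even if an arbitrary $C^{1,1}$ correction is allowed in (5.1). We have not determined which of $p+q$, $p+q+1$ and $p+q+2$ is the minimum when time varies, and we do not claim that the constant in (3.1) is optimal. At a fixed time the minimum is exactly $p+q$.
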